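# Trading Domains for Nodes in Abstract Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Abstract Neural Network (ANN) over-approximates a deep neural network (DNN) by merging nodes and recording the merged weights in an abstract domain. An imprecise ANN can be repaired by choosing a richer domain or by splitting its nodes. This paper asks when splitting can replace a richer domain at a cost independent of the size of the DNN. We view a set of weights as a bipartite graph, and consider domains that keep all linear constraints supported on the graphs of a given class. We prove that one such domain can replace another, up to an arbitrarily small tolerance on the weights, if and only if its class contains every 2-connected graph of the other. Thus intervals can replace octagons, and we determine the cost up to a constant in the exponent. They cannot replace constraints on four weights. Polyhedra can prove with $O(\log n)$ nodes a bound for which every domain of bounded arity needs $\Omega(n/\log n)$ nodes. Polyhedra, in turn, cannot replace the powerset domain.

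## 1 Introduction

Deep Neural Networks (DNNs) are expensive to verify, and the expense grows with the number of nodes. Prabhakar and Rahimi Afzal [16] therefore proposed merging nodes and enclosing the merged weights in intervals. Sotoudeh and Thakur [18] generalized this construction to *Abstract Neural Networks* (ANNs), whose weights may lie in any abstract domain, such as octagons or polyhedra.

Their framework gives the user two ways to gain precision: a more relational domain, or a finer partitioning of the nodes. It does not say how the two compare. If octagons prove a property with $k$ abstract nodes, can intervals prove it with a number of nodes that depends on $k$ but not on the DNN? What about polyhedra?

In this work, we answer the question for all *pack domains*, which keep every linear constraint on sets of weights of prescribed shapes. We say that one domain *simulates* another if it can replace it at such a cost, up to a small tolerance on the weights. We prove that simulation is decided by the 2-connected shapes alone. Let $\mathsf{Rel}_r$ be the domain of linear constraints on at most $r$ weights. Then

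$$\mathsf{Int}\equiv\mathsf{Oct}\equiv\mathsf{Rel}_3\;<\;\mathsf{Rel}_4\equiv\mathsf{Rel}_5\;<\;\mathsf{Rel}_6<\mathsf{Rel}_7<\mathsf{Rel}_8<\cdots<\mathsf{Poly}<\mathsf{Pow}.$$

The simulations hold at every depth and on every input. The separations between pack domains need only two hidden ReLU layers, have a constant margin, and hold against every partitioning.

**Outline.** Section 2 gives two examples, and Section 3 recalls ANNs. Section 4 defines pack domains and simulation. Section 5 presents a splitting algorithm. Section 6 states the results, and Section 7 proves the sufficient condition for simulation. Sections 8 and 9 cover related work and open problems. The remaining proofs are in the appendices.

## 2 Motivation

Consider a DNN with two inputs and one hidden ReLU node for each $x\in\{0,1/t,\dots,1\}$. That node has incoming weights $(x,1-x)$, and the output is the mean of the hidden nodes. On input $(1,1)$ the output is $1$.

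Merge all hidden nodes. Octagons record that the two weights sum to one, and return $\{1\}$. Intervals return $[0,2]$.

### 2.1 Splitting Nodes

Now split the abstract node into $\lceil1/\varepsilon\rceil$ parts according to $x$. Intervals then return a subset of $[1-\varepsilon,1+\varepsilon]$, however large $t$ is. The relation between the two weights was a property of a single node, so sorting the nodes recovers it.

For a second example, take two hidden layers, each divided into two equal groups, and join them by a bipartite graph with no 4-cycle. Merge each group. Up to scaling, polyhedra record that the four abstract weights sum to at most $3$, whereas intervals allow $4$.

The graph can be chosen so that any two large sets on opposite sides are joined by an edge. After any bounded amount of splitting, every interval between large parts then still contains the weight $1$. The absence of 4-cycles cannot be recovered by sorting nodes.

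## 3 Preliminaries

### 3.1 Networks and Mergings

A DNN $N$ is a sequence of layers $x\mapsto\sigma(Wx)$ between consecutive *levels* of nodes. Hidden activation functions are continuous and non-negative, and the output activation is the identity. Distances between vectors or matrices are in the entrywise maximum norm.

A *partitioning* $P$ divides each level into *parts*, with singleton parts at the input and output. Its *size* $|P|$ is the total number of parts. Its *width* is the largest number of parts in one level.

Fix a layer with row parts $A_1,\dots,A_p$ and column parts $B_1,\dots,B_q$. Put
$$\widehat W_{ab}=|B_j|\,W_{ab}\quad(b\in B_j),\qquad \mu=\max_{a,b}|\widehat W_{ab}|.$$

**Definition 1.** A *merging* is a matrix $D^T\widehat WC$, where column $i$ of $D$ is a probability vector supported on $A_i$, and column $j$ of $C$ is one supported on $B_j$. A *transversal* $\tau$ chooses one node in each of these $p+q$ parts. The corresponding submatrix $\widehat W[\tau]$ is a *binary merging*.

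Write $M$ for the set of mergings and $S$ for the set of binary ones. A merging is the expectation of $\widehat W[\tau]$ under a product distribution, so $S\subseteq M\subseteq\operatorname{conv}S$.

### 3.2 Layer-Wise Abstraction

We identify a domain $\mathcal A$ with its closure operator on sets of matrices, that is, abstraction followed by concretization. The algorithm of [18] builds the ANN $T_{\mathcal A}(N,P)$, which has one node per part and the weight set $\mathcal A(M)$ in each layer.

An *instantiation* is a DNN obtained by choosing one matrix from each weight set. For an ANN $T$, the set $T(v)$ consists of the outputs of all instantiations on $v$. We say that $T$ *proves* $N(v)\le b$ if all these outputs are at most $b$.

We need the soundness theorem of [18] in the following form, and recall its argument.

**Lemma 1.** For every input $v$, one can choose a merging of each layer so that the resulting DNN maps $v$ to $N(v)$.

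*Proof.* Let $x$ be the input to a layer and $\bar x$ its vector of means over parts. Choose column $j$ of $C$ proportional to $x$ on $B_j$. The choice is arbitrary if $x$ vanishes there, and forced for input nodes. Then $\widehat WC\bar x=Wx$.

By the intermediate value theorem, some convex combination of the entries of $Wx$ on $A_i$ is sent by $\sigma$ to the mean of $\sigma(Wx)$ on $A_i$. Use its coefficients as column $i$ of $D$. The merged layer maps means to means, and induction finishes the proof. ∎

## 4 Pack Domains and Simulation

A set of positions in a matrix is the edge set of a bipartite graph on the rows and columns that it meets. We call this graph its *shape*. Isomorphisms of shapes must send rows to rows.

**Definition 2.** Let $\mathcal F$ be a class of shapes that contains the single edge and is closed under isomorphism and subgraphs. An *$\mathcal F$-pack* is a set of positions whose shape is in $\mathcal F$. The *pack domain* $\mathcal F$ is given by
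$$\mathcal F(X)=\{H:\ H|_F\in\operatorname{conv}(X|_F)\text{ for every $\mathcal F$-pack }F\}.$$

These sets are convex, and $\mathcal F(M)=\mathcal F(S)$.

**Example 1.** The shapes with at most $r$ edges give $\mathsf{Rel}_r$, and $\mathsf{Rel}_1$ is the interval domain $\mathsf{Int}$. The class of all shapes gives the polyhedra domain $\mathsf{Poly}$. Disjoint unions of stars give $\mathsf{Star}$, which keeps all linear constraints on the weights entering a node, and on those leaving it. The octagon domain satisfies
$$\mathsf{Star}(X)\subseteq\mathsf{Rel}_2(X)\subseteq\mathsf{Oct}(X)\subseteq\mathsf{Int}(X).$$
We also use the powerset domain $\mathsf{Pow}(X)=X$, which is not a pack domain.

In the first example of Section 2, intervals match octagons exactly only if no nodes are merged. A useful comparison therefore needs a tolerance. Let $M^\varepsilon$ be the set of matrices within $\varepsilon\mu$ of $M$. Let $T^\varepsilon_{\mathcal A}(N,P)$ be the ANN with weight sets $\mathcal A(M^\varepsilon)$.

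**Definition 3.** A domain $\mathcal B$ *simulates* $\mathcal A$ if for all $k$ and $\varepsilon>0$ there is a $K$ with the following property. For every DNN $N$ and partitioning $P$ with $|P|\le k$, there is a partitioning $Q$ with $|Q|\le K$ such that
$$T_{\mathcal B}(N,Q)(v)\subseteq T^\varepsilon_{\mathcal A}(N,P)(v)\qquad\text{for all }v.$$

Thus every $k$-node proof in $\mathcal A$ that survives the tolerance becomes a $K$-node proof in $\mathcal B$. We write $\mathcal A\equiv\mathcal B$ if each simulates the other. We write $\mathcal A<\mathcal B$ if $\mathcal B$ simulates $\mathcal A$ but not conversely.

## 5 Node-Splitting Algorithm

All our simulations use the following procedure.

> **Algorithm 1:** $\mathrm{Split}(N,P,\varepsilon)$
> 1. In each layer, cut $[-\mu,\mu]$ into at most $\kappa=\lceil2/\varepsilon\rceil$ intervals of length at most $\varepsilon\mu$. Color each entry of $\widehat W$ by its interval.
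> 2. Compute the *type* of every node.
> 3. Split each part of $P$ according to type, and return the result.

There are two choices of type. The *pattern* of a transversal $\tau$ is the matrix of colors of $\widehat W[\tau]$.

**Definition 4.** The *range type* of a node $u$ records, for each part in an adjacent level, the colors of the least and greatest entries of $\widehat W$ between $u$ and that part. The *full type* of $u$ records, for each adjacent layer, the set of patterns of the transversals through $u$.

### 5.1 Size and Computability

Let $P$ have size $k$ and width $w$. Each part has at most $\kappa^{4w}$ range types, and they can be computed in time linear in the number of weights. Each part has at most $4^{\kappa^{k^2}}$ full types, and they can be computed by enumerating transversals. Neither count depends on the number of nodes of $N$.

## 6 Simulation: Instantiations and Examples

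### 6.1 Octagons and Intervals

The first example of Section 2 extends to every network.

**Theorem 1.** Let $0<\varepsilon\le1/10$.

(a) If $P$ has width $w$, Algorithm 1 with range types splits each part into at most $\lceil2/\varepsilon\rceil^{4w}$ parts. The resulting $Q$ satisfies, for all $v$,
$$T_{\mathsf{Int}}(N,Q)(v)\subseteq T^\varepsilon_{\mathsf{Star}}(N,P)(v)\subseteq T^\varepsilon_{\mathsf{Oct}}(N,P)(v).$$

(b) For every even $w$ there are a ReLU DNN $N$, an input $v$, and a partitioning $P$ of width $w$ with one hidden part, such that every $Q$ with $T_{\mathsf{Int}}(N,Q)(v)\subseteq T^\varepsilon_{\mathsf{Oct}}(N,P)(v)$ has at least $(5\varepsilon)^{-w/2}$ hidden parts.

The proof is in Appendix A. In the worst case, then, an octagon node is worth $(1/\varepsilon)^{\Theta(w)}$ interval nodes.

**Sufficient Condition.** Splitting works for stars because their edges meet only at cut vertices. Recall that a graph is *2-connected* if it has at least three vertices and stays connected after the deletion of any one.

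**Theorem 2.** Let $\mathcal F,\mathcal G$ be pack domains. If every 2-connected shape of $\mathcal F$ is in $\mathcal G$, then $\mathcal G$ simulates $\mathcal F$.

We prove this in Section 7.

### 6.2 Packs with Cycles

The second example of Section 2 belongs to the following family. Let $G$ be a $0/1$ matrix with row groups $A_1,\dots,A_p$ and column groups $B_1,\dots,B_q$, all of size $m$. Define
$$N_G(x)=\frac1{pm}\mathbf 1^T\,\mathrm{ReLU}\Big(\frac1{qm}\,G\;\mathrm{ReLU}(\mathbf 1x)\Big).$$

For a partitioning $Q$, let $S_Q$ be the set of submatrices of $G$ given by transversals of $Q$. The outer layers have only one merging each, and pack domains commute with column scaling. Hence, for every pack domain $\mathcal G$,
$$T_{\mathcal G}(N_G,Q)(1)=\Big\{\sum_{I,J}\frac{|I|\,|J|}{pqm^2}X_{IJ}\ :\ X\in\mathcal G(S_Q)\Big\},\tag{1}$$
where $I$ and $J$ range over the row and column parts. All entries of such an $X$ lie in $[0,1]$.

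**Necessary Condition.** These networks give the converse of Theorem 2.

**Theorem 3.** If a 2-connected shape $F$ is in $\mathcal F$ but not in $\mathcal G$, then $\mathcal G$ does not simulate $\mathcal F$.

If also $\mathcal G$ has shapes of bounded size, then there are $\varepsilon,c,b>0$ and arbitrarily large networks $N_G$, with $n$ nodes, such that:

- $T^\varepsilon_{\mathcal F}$ proves $N_G(1)\le b$ with $|V(F)|+2$ nodes;
- $T_{\mathcal G}$ needs at least $n^c$ nodes to prove it.

The proof is in Appendix B.

**Corollary 1.** For $r\ge2$, the domain $\mathsf{Rel}_{r-1}$ simulates $\mathsf{Rel}_r$ if and only if $r\in\{2,3,5\}$. Intervals simulate a pack domain if and only if all its shapes are forests.

*Proof.* A 2-connected bipartite graph with exactly $r$ edges exists precisely for $r=4$ and $r\ge6$. Examples are even cycles, and even cycles of length at least six with a chord between vertices at distance three. A class closed under subgraphs has no 2-connected member exactly when it contains no cycle. Now apply Theorems 2 and 3. ∎

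### 6.3 Polyhedra

Against polyhedra, the exponent in Theorem 3 can be brought arbitrarily close to one.

**Theorem 4.** There are constants $c_r>0$ with the following property. Let $p,m\ge2$ and $n=pm$. There is a ReLU DNN $N$ with two hidden levels of $n$ nodes such that:

- $T_{\mathsf{Poly}}$ proves $N(1)\le0.5$ with $2p+2$ nodes;
- for every $r$, $T_{\mathsf{Rel}_r}$ needs at least $c_r\,n^{1-4(r+1)/p}/\log n$ nodes to prove even $N(1)\le0.7$.

The proof is in Appendix C. The case $r=2$ covers octagons. For $p=\Theta(\log n)$ the gap is $O(\log n)$ against $\Omega(n/\log n)$.

For a constant number of polyhedral nodes, the lower bound cannot be made linear. The next theorem shows this for a class of networks that includes those of Theorem 4.

**Theorem 5.** Fix $k$ and $\varepsilon>0$. Let $N$ be a ReLU DNN with $n$ nodes, let $|P|\le k$, and suppose $\mu\le1$ in every layer. Then there is a partitioning $Q$ with
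$$|Q|=O_{k,\varepsilon}\big(n/(\log n)^{1/(5k^2)}\big)$$
such that, whenever $\|v\|_\infty\le1$, every point of $T_{\mathsf{Int}}(N,Q)(v)$ is within $\varepsilon$ of $T_{\mathsf{Poly}}(N,P)(v)$.

The proof is in Appendix D.

### 6.4 The Powerset Domain

Polyhedra lose precision only by taking the convex hull of the mergings. Bounded splitting cannot undo even this loss.

**Theorem 6.** $\mathsf{Poly}$ does not simulate $\mathsf{Pow}$. Consequently, no convex domain does.

The proof, in Appendix E, uses a powerset ANN with eight nodes.

## 7 Proof of the Sufficient Condition

We first reduce the comparison of two ANNs to a statement about single layers. This is why the tolerance does not accumulate with depth.

### 7.1 Selections

Let $Q$ refine $P$, and fix a layer. A *selection* $s$ chooses one part of $Q$ inside each row and column part of $P$. We write $s_x$ for the part chosen at a row or column index $x$. A transversal of $P$ is *inside* $s$ if all its nodes lie in the chosen parts.

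For a matrix $H$ indexed by the parts of $Q$, put
$$\widetilde H_{IJ}=H_{IJ}\,|B_j|/|J|\qquad(J\subseteq B_j).$$
Let $\widetilde H[s]$ be its $p\times q$ submatrix given by $s$.

Suppose $H$ is a weight matrix of an instantiation of $T_{\mathcal G}(N,Q)$. The rescaling turns $|J|W_{ab}$ into $\widehat W_{ab}$. Hence, for every $\mathcal G$-pack $F$,
$$\widetilde H[s]\big|_F\in\operatorname{conv}\big\{\widehat W[\tau]\big|_F:\ \tau\text{ inside }s\big\}.\tag{2}$$

**Lemma 2.** Let $g$ be an instantiation of $T_{\mathcal G}(N,Q)$. Let $T$ be an ANN on the parts of $P$, with the same activations and with convex weight sets. If each weight set of $T$ contains all the matrices $\widetilde H[s]$ of the corresponding layer of $g$, then $g(v)\in T(v)$ for all $v$. In particular,
$$T_{\mathcal G}(N,Q)(v)\subseteq T_{\mathcal G}(N,P)(v).$$

*Proof.* Define a DNN $g^*$ on the nodes of $N$ by $W^*_{ab}=H_{IJ}/|J|$ for $a\in I$, $b\in J$. By induction on the level, every node of $I$ takes in $g^*$ the value that $I$ takes in $g$. So $g^*(v)=g(v)$.

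The binary mergings of $W^*$ under $P$ are the matrices $\widetilde H[s]$. By convexity, the weight sets of $T$ contain all mergings of $g^*$. Now apply Lemma 1 to $g^*$. The last assertion follows from (2). ∎

### 7.2 Proof of the Simulation Theorem

The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs. They partition its edges. Let $Q$ be the output of Algorithm 1 with full types.

**Lemma 3.** Let $F$ be a set of positions with blocks $F_1,\dots,F_t$. Let $\tau_1,\dots,\tau_t$ be transversals inside one selection $s$. Then some transversal of $P$ has the same colors as $\tau_i$ on $F_i$, for every $i$.

*Proof.* We prove the following claim. Let $F'$ be a single vertex or a connected union of blocks, let $x$ be a vertex of $F'$, and let $u\in s_x$. Then some transversal through $u$ has the required colors on $F'$.

We use induction on the number of blocks. With no blocks there is nothing to prove. Otherwise, choose a block $F_i\subseteq F'$ containing $x$. Deleting its edges leaves one component $F'_y$ for each vertex $y$ of $F_i$. These components are distinct, because $F_i$ is a block.

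By induction, the required colors on $F'_y$ are realized by a transversal through $\tau_i(y)\in s_y$. Use that transversal on the vertices of $F'_y$, for each $y$, and extend arbitrarily. The result agrees with $\tau_i$ on the vertices of $F_i$, so it has the required colors on all of $F'$.

This transversal passes through $\tau_i(x)$, which has the same full type as $u$. Hence a transversal through $u$ has the same pattern, and the claim follows.

The components of $F$ share no vertices, so their transversals can be combined. ∎

*Proof of Theorem 2.* By Section 5.1, $|Q|$ is bounded in terms of $k$ and $\varepsilon$. Let $H$ be a weight matrix of an instantiation of $T_{\mathcal G}(N,Q)$. Fix a selection $s$ and an $\mathcal F$-pack $F$.

Every block $F_i$ of $F$ is a $\mathcal G$-pack, so (2) applies to it. The blocks are edge-disjoint, and a product of convex hulls is the convex hull of the product. Therefore $\widetilde H[s]|_F$ is a convex combination of vectors
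$$\big(\widehat W[\tau_1]|_{F_1},\dots,\widehat W[\tau_t]|_{F_t}\big),\qquad\tau_1,\dots,\tau_t\text{ inside }s.$$
By Lemma 3, each of these is within $\varepsilon\mu$ of the restriction of one binary merging. So each lies in $M^\varepsilon|_F$.

Since $F$ was arbitrary, $\widetilde H[s]\in\mathcal F(M^\varepsilon)$. Lemma 2 completes the proof. ∎

## 8 Related Work

The closest work is that of Sotoudeh and Thakur [18], from which we take ANNs, mergings and Lemma 1. It builds on the interval construction of [16]. Other node-merging abstractions appear in [1,5,10], and Elboher et al. [5] refine theirs by splitting nodes. We know of no earlier comparison of weight domains by the number of nodes they require.

The power of domains over *activation values* has been studied, for example, by Wang et al. [19] and Mao et al. [11]. There the weights are concrete and no nodes are merged.

Restricting a relational domain to packs of variables is an idea from the Astrée analyzer [2]. Octagons are due to Miné [12], and $\mathsf{Rel}_2$ is the two-variables-per-inequality domain [17].

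Our combinatorial tools have established sources. Nešetřil and Tardif [15] showed that finite homomorphism dualities are governed by trees, and our node types are in the spirit of their duals. A 2-connectivity criterion is known in vertex Ramsey theory, where Nešetřil and Rödl [14] proved one direction and Diskin et al. [3] the other. The planting in Appendix B is a partite version of the construction of [14], based on the hypergraphs of large girth of Erdős and Hajnal [6] and the deletion method of Erdős [4]. Two further steps are needed for ANNs. Lemma 2 passes from patterns to the semantics of whole networks, and Lemma 4 turns many local copies into one matrix that satisfies every pack at once.

Theorem 5 uses the weak regularity lemma of Frieze and Kannan [8]. Hoppen et al. [9] applied that lemma to approximate homomorphisms; see also Fox and Zhao [7]. An interval must account for every exceptional weight, whereas an approximate homomorphism may discard some edges. This is why Theorem 5 uses many small parts. The Chernoff bounds we use can be found in [13].

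## 9 Conclusion and Future Directions

We gave a necessary and sufficient condition for one pack domain to replace another through bounded node splitting. Octagons can save a number of nodes exponential in the abstract width, but the saving is bounded independently of the DNN. The smallest linear constraint whose benefit grows with the DNN relates the four entries of a $2\times2$ submatrix.

Two quantitative questions remain open. For fixed $k$, Theorems 4 and 5 place the cost of replacing polyhedra by intervals between $n^{1-O(1/k)}$ and $n/(\log n)^{\Omega(1/k^2)}$, and we do not close this gap. We also do not know whether the doubly exponential bound behind Theorem 2 is needed.

Our lower bounds concern the layer-wise algorithm of [18]. They do not say that the networks are hard to verify by other means.

## References

1. P. Ashok, V. Hashemi, J. Křetínský, S. Mohr. DeepAbstract: neural network abstraction for accelerating verification. ATVA 2020.
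2. B. Blanchet et al. A static analyzer for large safety-critical software. PLDI 2003.
3. S. Diskin, I. Hoshen, M. Krivelevich, M. Zhukovskii. On vertex Ramsey graphs with forbidden subgraphs. arXiv:2211.13966.
4. P. Erdős. Graph theory and probability. Canad. J. Math. 11, 1959.
5. Y. Y. Elboher, J. Gottschlich, G. Katz. An abstraction-based framework for neural network verification. CAV 2020.
6. P. Erdős, A. Hajnal. On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hungar. 17, 1966.
7. J. Fox, Y. Zhao. Removal lemmas and approximate homomorphisms. arXiv:2104.11626.
8. A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica 19, 1999.
9. C. Hoppen, Y. Kohayakawa, R. Lang, H. Lefmann, H. Stagni. Estimating parameters associated with monotone properties. Combin. Probab. Comput. 29, 2020.
10. T. Ladner, M. Althoff. Fully automatic neural network reduction for formal verification. arXiv:2305.01932.
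11. Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.
12. A. Miné. The octagon abstract domain. Higher-Order Symb. Comput. 19, 2006.
13. M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
14. J. Nešetřil, V. Rödl. Partitions of vertices. Comment. Math. Univ. Carolinae 17, 1976.
15. J. Nešetřil, C. Tardif. Duality theorems for finite structures. J. Combin. Theory Ser. B 80, 2000.
16. P. Prabhakar, Z. Rahimi Afzal. Abstraction based output range analysis for neural networks. NeurIPS 2019.
17. A. Simon, A. King, J. M. Howe. Two variables per linear inequality as an abstract domain. LOPSTR 2002.
18. M. Sotoudeh, A. V. Thakur. Abstract neural networks. SAS 2020. arXiv:2009.05660.
19. Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. arXiv:2007.06093.

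## A Proof of Theorem 1

**(a)** Let $H$ be a weight matrix of an instantiation of $T_{\mathsf{Int}}(N,Q)$. Fix a selection $s$ and a pack $F$ that is a disjoint union of stars. For the center $x$ of each star, fix a node $u\in s_x$.

Consider an edge from $x$ to a leaf $y$. By (2), the corresponding entry of $\widetilde H[s]$ lies between two entries of $\widehat W$ that join $s_x$ to $s_y$. All nodes of $s_x$ have the range type of $u$. So this entry is within $\varepsilon\mu$ of the interval spanned by the entries joining $u$ to the part of $P$ indexed by $y$.

The nodes at the leaves can be chosen independently. Hence the product of these intervals lies in $\operatorname{conv}(S|_F)$. It follows that $\widetilde H[s]\in\mathsf{Star}(M^\varepsilon)$, and Lemma 2 applies.

**(b)** Put $d=w/2$ and $t=\lceil1/\varepsilon\rceil$. Take $2d$ inputs and $n=(t+1)^d$ hidden nodes, indexed by $x\in\{0,1/t,\dots,1\}^d$. Node $x$ has incoming weights
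$$\tfrac1d(x_1,1-x_1,\dots,x_d,1-x_d).$$
The output is the mean of the hidden nodes. Let $v=\mathbf 1$, and let $P$ merge all hidden nodes.

In $T^\varepsilon_{\mathsf{Oct}}(N,P)$, each of the $d$ pairs of weights sums to at most $(1+2\varepsilon)/d$. Every output is therefore at most $(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon$.

For a hidden part $I$ of $Q$, let $r_j(I)=\max_{x\in I}x_j-\min_{x\in I}x_j$. Taking the upper endpoint of every interval gives the output
$$1+\sum_I\frac{|I|}{n}\cdot\frac1d\sum_jr_j(I).$$
So the inclusion forces this weighted mean of the $r_j(I)$ to be at most $4\varepsilon$.

We also have $|I|\le\prod_j(1+t\,r_j(I))$. If $Q$ has $K$ hidden parts, concavity of the logarithm gives
$$\log K\ \ge\ \sum_I\frac{|I|}n\log\frac n{|I|}\ \ge\ d\log\frac{t+1}{1+4\varepsilon t}\ \ge\ d\log\frac1{5\varepsilon}.\qquad∎$$

## B Proof of Theorem 3

The first lemma produces a matrix that makes (1) large.

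**Lemma 4.** Let $Q$ be a partitioning of $N_G$, and let $0<\delta\le1/2$. Declare some hidden parts *large*. Let $\Lambda$ be a set of positions between large parts, such that $G$ vanishes between all other pairs of large parts. Assume the following.

> $(*)$ For every $\mathcal G$-pack $\Gamma\subseteq\Lambda$, every $\pi:\Gamma\to\{0,1\}$, and all subsets $U_I\subseteq I$ of the large parts with $|U_I|\ge\delta|I|$, there are nodes $u_I\in U_I$ with $G_{u_Iu_J}=\pi(I,J)$ on $\Gamma$.

Then $\mathcal G(S_Q)$ contains a matrix equal to $1-\delta$ on $\Lambda$.

*Proof.* Let $X_{IJ}$ be $1-\delta$ on $\Lambda$, and the mean of $G$ over $I\times J$ elsewhere. Fix a $\mathcal G$-pack $\Gamma_0$, and put $\Gamma=\Gamma_0\cap\Lambda$. For each $\pi:\Gamma\to\{0,1\}$ we construct a random transversal.

Give each node of a large part $I$ the mass $1/|I|$. All large parts will keep equal total mass. While this total is at least $\delta$, the nodes of positive mass form sets to which $(*)$ applies. Take the tuple that $(*)$ provides. Give it a probability equal to the least mass among its nodes, and subtract this amount from each of them.

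Each step exhausts a node, so the process stops. Distribute the remaining probability according to the product of the normalized remaining masses. In the other parts, choose nodes uniformly and independently of everything else.

Every node of this transversal is uniform in its part, and $\pi$ appears on $\Gamma$ with probability at least $1-\delta$. The expected submatrix $Y^\pi\in\operatorname{conv}S_Q$ therefore equals $X$ outside $\Lambda$. On $\Gamma$ we have $Y^\pi\ge X$ where $\pi=1$, and $Y^\pi\le\delta\le X$ where $\pi=0$.

Suppose $X|_{\Gamma_0}$ were outside the convex hull of the $Y^\pi|_{\Gamma_0}$. Then some linear form on $\Gamma_0$ would be negative on every $Y^\pi-X$. Choosing $\pi=1$ exactly where the form has a positive coefficient gives a contradiction. Hence $X\in\mathcal G(S_Q)$. ∎

Next, let $V_1,\dots,V_t$ be disjoint groups of $m$ nodes. A *patch* is an array of distinct nodes $x_{ij}\in V_i$, indexed by *slots* $(i,j)\in[t]\times[h]$.

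**Lemma 5.** Fix $t$, $h$, an integer $g\ge2$, and a finite set of labels. There is a $c>0$ such that, for all large $m$, some family of labeled patches has these properties.

1. Let $u_1,\dots,u_\ell$ be distinct nodes, with $2\le\ell\le g$. If $u_i$ and $u_{i+1}$ lie in a patch $Z_i$ for each $i$ modulo $\ell$, then $Z_1=\dots=Z_\ell$.
2. For every label and all sets $U_{ij}\subseteq V_i$ of size at least $m^{1-c}$, some patch with that label has $x_{ij}\in U_{ij}$ in every slot.

*Proof.* Put $\gamma=1/(2g)$ and $c=\gamma/(2th)$. For each label, draw $\lceil m^{1+\gamma}\rceil$ arrays with independent uniform entries.

For a fixed label and fixed sets $U_{ij}$, the expected number of fitting arrays is at least $m^{1+\gamma/2}$. By the Chernoff bound, fewer than $m^{1+\gamma/2}/2$ fit with probability at most $\exp(-m^{1+\gamma/2}/8)$. There are $2^{O(m)}$ choices of label and sets. So, with probability tending to one, every choice has more than $m$ fitting arrays.

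The expected number of arrays with a repeated node is $O(m^\gamma)$. A cycle of length $2\ell$ in the node–array incidence graph requires $\ell$ arrays and $\ell$ coincidences between disjoint pairs of entries. For $\ell\le g$, the expected number of such cycles is $O(m^{\gamma\ell})=O(\sqrt m)$. By Markov's inequality, with probability tending to one, deleting at most $m$ arrays removes all repetitions and all these cycles. Property 2 survives the deletion.

Suppose property 1 failed. The nodes at which the patch changes, together with the patches between them, would form a closed trail of length at most $2g$ in the incidence graph. Such a trail contains a cycle, a contradiction. ∎

*Proof of Theorem 3.* Let $F$ have $p$ rows, $q$ columns and $e$ edges. Put $b=(e-\frac12)/(pq)$. Choose $\varepsilon\in(0,1)$, depending only on $F$, with
$$(1+\varepsilon)^2\Big(\frac{e-1}{pq}+2\varepsilon\Big)\le b.$$
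Suppose first that the shapes of $\mathcal G$ have at most $r$ edges.

*The network.* Apply Lemma 5 to groups $A_1,\dots,A_p,B_1,\dots,B_q$, with $h=r$ and $g=p+q$. A label is any set of edges between slots whose shape is in $\mathcal G$, and which joins slots of $A_i$ to slots of $B_j$ only for $(i,j)\in F$. The empty set is allowed.

Place each patch's label on its nodes, and let $G$ be the union of these edges. By property 1 with $\ell=2$, two patches share at most one node. Hence each patch induces exactly its label. Let $P$ be the partitioning into groups.

*The upper bound.* No transversal of $P$ has ones on all of $F$. Indeed, any two edges of $F$ lie on a common cycle. By property 1, such a copy of $F$ would lie in a single patch, and this would put $F$ in $\mathcal G$.

Write the middle matrix of an instantiation of $T^\varepsilon_{\mathcal F}(N_G,P)$ as $X/q$. The entries of $X$ on $F$ sum to at most $e-1+e\varepsilon$. The other entries are at most $\varepsilon$, and all entries are at least $-\varepsilon$. The weights of the outer layers are positive and exceed their exact values by a factor of at most $1+\varepsilon$. So the output on input $1$ is at most
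$$\frac{(1+\varepsilon)^2}{pq}\sum_{i,j}(X_{ij}+\varepsilon)\le b.$$

*The lower bound.* Let $|Q|\le m^{c/3}$. Replace $Q$ by its common refinement with $P$. By Lemma 2 this can only shrink the output set, and each group still has at most $m^{c/3}$ parts.

Put $\delta=m^{-c/3}$, and call a part large if its size is at least $m^{1-2c/3}$. The other parts cover at most a $\delta$ fraction of each group. Let $\Lambda$ consist of the pairs of large parts $I\subseteq A_i$, $J\subseteq B_j$ with $(i,j)\in F$.

A $\mathcal G$-pack $\Gamma\subseteq\Lambda$ meets at most $r$ parts in each group, so we can assign these parts distinct slots. The ones of any $\pi:\Gamma\to\{0,1\}$ then form a label. Since $\delta|I|\ge m^{1-c}$ for large $I$, property 2 gives $(*)$.

By Lemma 4 and (1), some output is at least $(1-\delta)^3e/(pq)$. This exceeds $b$ for large $m$. As $n=(p+q)m+2$, the quantitative claim follows after decreasing $c$.

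*Unbounded shapes.* Suppose an arbitrary $\mathcal G\not\ni F$ simulated $\mathcal F$, with bound $K$ for $k=p+q+2$ and the $\varepsilon$ above. On partitionings of size at most $K$, only the shapes of $\mathcal G$ with at most $K^2$ edges matter. The construction for that subclass gives a contradiction for large $m$. ∎

## C Proof of Theorem 4

Take $q=p$. Let the entries of $G$ be independent, each equal to $1$ with probability $\rho=m^{-4/p}/16$. Put $u=\lceil24\rho^{-1}\ln n\rceil$.

The probability that some transversal of the groups has more than $p^2/2$ ones is at most
$$m^{2p}\,2^{p^2}\rho^{p^2/2}=2^{-p^2}.$$
By the Chernoff bound, the probability that some $u\times u$ submatrix has density outside $[\rho/2,2\rho]$ is at most
$$2n^{2u}e^{-\rho u^2/8}\le2n^{-u}.$$
Fix a $G$ for which neither event occurs. By (1), polyhedra prove $N_G(1)\le1/2$ with the partitioning into groups.

By averaging, the density bounds hold for all submatrices with at least $u$ rows and $u$ columns. Consequently, for any set $U$ of at least $u$ columns and any $y\in\{0,1\}$, fewer than $u$ rows take the value $y$ on less than a $\rho/2$ fraction of $U$.

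Put $L=ru(2/\rho)^r$. We claim that any $0/1$ assignment to at most $r$ positions can be realized by nodes from prescribed sets of size at least $L$. Choose the row nodes one at a time. After each choice, restrict each adjacent column set to the columns having the required value. At each step fewer than $ru$ rows would keep less than a $\rho/2$ fraction of some such set, so we can avoid them. The column sets always have size at least $L(\rho/2)^r\ge u$. Finally choose any remaining column from each set.

Now let $|Q|\le n/(100L)$. Take $\delta=1/10$, and call a part large if its size is at least $10L$. Large parts cover at least nine tenths of each hidden level. Let $\Lambda$ contain all positions between large parts.

The claim gives $(*)$ for $\mathsf{Rel}_r$. By Lemma 4 and (1), some output is at least $0.9^3>0.7$. It remains to note that
$$\frac n{100L}=\Omega_r\Big(\frac{n\rho^{r+1}}{\log n}\Big)=\Omega_r\Big(\frac{n^{1-4(r+1)/p}}{\log n}\Big).\qquad∎$$

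## D Proof of Theorem 5

Let $\eta,\lambda\in(0,1)$ be constants, to be chosen in terms of $k$ and $\varepsilon$. Color $[-1,1]$ with $\kappa=\lceil2/\eta\rceil$ intervals of length at most $\eta$.

Call a selection $s$ *good* if, whenever we choose for each position a color that occurs between the two selected parts, the result is the pattern of a transversal of $P$. By a *random selection* we mean the one containing a uniformly random transversal.

**Step 1: a refinement in which a random selection is good with probability at least $1-\eta$.**

The weak regularity lemma [8] states the following. For a $0/1$ matrix $f$ and $\gamma>0$, the rows and columns can be divided into $2^{O(\gamma^{-2})}$ cells so that the average $\bar f$ of $f$ over pairs of cells satisfies
$$\big|\mathbb E[(f-\bar f)\mathbf 1_{U\times V}]\big|\le\gamma\qquad\text{for all }U,V.$$
Refining the cells at most doubles this error. We may therefore divide the parts of $P$ into $2^{O(\gamma^{-2})}$ cells so that the bound holds for the indicator of every color between every two adjacent parts.

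Cut each cell into parts of size $t$ and at most one smaller part. This defines $Q$. Fix a layer and $\theta\in(0,1)$.

Call an entry *rare* if its color has density below $\theta$ in its pair of cells. Between two parts of $P$, at most a $\kappa\theta$ fraction of the entries are rare. A pair of parts of $Q$ has at most $t^2$ entries. So a random selection contains a rare entry with probability at most $k^2t^2\kappa\theta$.

Suppose a pattern is realized by no transversal, and let $f_{ij}$ be the indicators of its colors. Over a random transversal, $\mathbb E\prod f_{ij}=0$. Replace the factors by $\bar f_{ij}$ one at a time. With all other nodes fixed, the remaining factors are a product of a $[0,1]$-valued function of the row node and one of the column node. So each replacement changes the expectation by at most $\gamma$, and $\mathbb E\prod\bar f_{ij}\le k^2\gamma$.

By Markov's inequality, the probability that some unrealized pattern has all its $\bar f_{ij}\ge\theta$ is at most $\kappa^{k^2}k^2\gamma\theta^{-k^2}$.

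A selection that avoids both events is good. Each probability is at most $\eta/2$ for suitable $\theta=\Theta(t^{-2})$ and $\gamma=\Theta(t^{-2k^2})$. Then
$$|Q|\le n/t+2^{O(t^{4k^2})},$$
which is $O(n/t)$ for $t=\lceil(\log n)^{1/(5k^2)}\rceil$.

**Step 2: following an instantiation.**

Let $g$ be an instantiation of $T_{\mathsf{Int}}(N,Q)$, and let $H$ be one of its matrices. By (2), $\widetilde H[s]$ lies in a box whose endpoints are entries of $\widehat W$ between the selected parts. If $s$ is good, every vertex of this box is within $\eta$ of $S$. So $\widetilde H[s]$ is within $\eta$ of $\operatorname{conv}S$.

Weight each part of $Q$ by its share of the part of $P$ containing it. Means and densities below refer to these weights. Run $g$ on $v$, and let $z$ be the input to the layer, with means $\bar z$. The vector $w=Hz$ satisfies
$$w_I=\sum_j\mathbb E_{J\subseteq B_j}\big[\widetilde H_{IJ}z_J\big].$$
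Since $|\widetilde H_{IJ}|\le1$, all values in $g$ are bounded in absolute value by $R=k^k$.

We choose a probability vector $c_j$ on the parts inside each $B_j$. If $\bar z_j\ge\lambda$, give it density $z/\bar z_j$. Otherwise give it density $1$. Input parts are singletons and hidden values are non-negative. So the matrix $C$ with these columns satisfies
$$\|\widetilde HC\bar z-w\|_\infty\le2k\lambda.$$

Next we choose a probability vector $d_i$ on the parts inside each $A_i$. Let $y_i$ be the mean of $\sigma(w)$ there. For an output part, the only choice gives $d_i^Tw=y_i$. For a hidden part there are two cases.

- If $y_i<\lambda$, use density $1$. Then $0\le\mathrm{ReLU}(d_i^Tw)\le y_i<\lambda$.
- If $y_i\ge\lambda$, the set $\{w>0\}$ has weight at least $\lambda/R$. The mean of $w$ on this set is at least $y_i$, and its overall mean is at most $y_i$. A mixture of the two distributions gives $d_i^Tw=y_i$.

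All these densities are at most $R/\lambda$. Thus $D^T\widetilde HC$ is the expectation of $\widetilde H[s]$ under a distribution in which $s$ fails to be good with probability at most $(R/\lambda)^k\eta$. It is therefore within $3(R/\lambda)^k\eta$ of some $H^*\in\operatorname{conv}S$. It follows that
$$\|\sigma(H^*\bar z)-y\|_\infty\le\Delta:=(2k+1)\lambda+3kR(R/\lambda)^k\eta.$$

The matrices $H^*$ form an instantiation of $T_{\mathsf{Poly}}(N,P)$. It has fewer than $k$ layers, each $k$-Lipschitz, so its output is within $k^k\Delta$ of $g(v)$. Choose first $\lambda$ and then $\eta$ so that $k^k\Delta\le\varepsilon$. ∎

## E Proof of Theorem 6

Given $K$, apply Lemma 5 to four groups $A_1,A_2,B_1,B_2$, with $h=K$, $g=4$, and labels $1$ and $2$. Within a patch of label $i$, join every column node to the nodes of $A_i$ with weight $1$, and to those of $A_{3-i}$ with weight $2/3$. All other entries of $G$ are zero. This is well defined by property 1.

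Use the first two layers of $N_G$, and let $y_i$ be the mean activation on $A_i$. Add two hidden nodes and an output that compute
$$\mathrm{ReLU}(y_1)-\mathrm{ReLU}(y_1-y_2)=\min(y_1,y_2).$$
Let $P$ merge each of the four groups and nothing else, so that $|P|=8$. Under any refinement of $P$, only the layer given by $G$ can have more than one merging.

*The powerset bound.* Consider any merging under $P$, with column vectors $c_1,c_2$, and take input $1$. For each $i$ there is a node $a_i\in A_i$ with
$$y_i\le\tfrac12(Gc_1+Gc_2)_{a_i}.$$

Suppose $a_1$ and $a_2$ share a patch, by symmetry one of label $1$. By property 1 with $\ell=3$, every common neighbor $b$ has $(G_{a_1b},G_{a_2b})=(1,2/3)$. In every other column, one of these two entries is zero. Hence $\frac14y_1+\frac34y_2\le\frac34$.

Suppose instead that they share no patch. By property 1 with $\ell=4$, they have at most one common neighbor. So one column group contains none, and $y_1+y_2\le\frac12(2+1)$.

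In both cases the output is at most $3/4$. The abstract architecture is fixed and its weights lie in $[-1,1]$. By uniform continuity there is an $\varepsilon>0$, independent of $K$ and $m$, such that $T^\varepsilon_{\mathsf{Pow}}(N,P)$ proves $N(1)\le0.8$.

*The polyhedral bound.* Let $|Q|\le K$. By Lemma 2 we may pass to the common refinement with $P$, which has at most $K$ parts in each group. Call a part large if its size is at least $m^{1-c}$.

By property 2, for each label there is a transversal whose nodes in large parts all lie in one patch with that label. The average of the two corresponding submatrices of $G$ is non-negative, and equals $5/6$ between large parts. Polyhedra admit this average. So some output is at least $\frac56(1-Km^{-c})^2$, which exceeds $0.8$ for large $m$.

Thus no $K$ satisfies Definition 3 for $k=8$ and this $\varepsilon$. The weight sets of any convex domain contain those of $\mathsf{Poly}$, which gives the second assertion. ∎
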